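# A Square Root Law for the ε-Efficient Set of a Randomly Perturbed MOP

Claude

*Autonomous unpublished manuscript*

**Abstract:** We bound the number of points needed to represent all ε-efficient solutions of a multi-objective optimization problem whose objectives carry a random linear perturbation. The domain is any compact subset of $[0,1]^n$, and there is a fixed number of continuous objectives bounded by $R$. The perturbation has independent coefficients in $[-1,1]$ with densities at most $\phi$. We prove that, with probability at least $1-p$,
$$\mathrm{poly}(n,R,\phi,1/\delta,1/p)\cdot\exp\big(O(\sqrt{n\phi\|\epsilon\|_\infty}/\delta)\big)$$
points approximate the ε-efficient set of the perturbed problem within $\delta$ in the maximum norm. The worst case bound is exponential in $n$. A convex example shows that the exponent is optimal up to a constant factor as long as it is at most $n$. We give an archiving strategy whose limit archives obey a bound of this form, and obtain running times of this form for separable Lipschitz problems and for local search on unconstrained Gaussian 0-1 problems.

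**Key-words:** multi-objective optimization, ε-efficient solutions, archiving, smoothed analysis, stochastic search algorithms.

## 1 Introduction

Approximate solutions of multi-objective optimization problems (MOPs) go back to Loridan ([11]). They offer the decision maker alternatives which are almost optimal and may be far apart in parameter space. Schütze, Coello Coello and Talbi ([18]) proposed to compute the whole set $P_{Q,\epsilon}$ of such solutions by stochastic search, and proved convergence for an archive of unbounded size. As this set is $n$-dimensional, they closed by asking for a suitable finite representation and an archiver that produces it. Finite archivers followed in [19] and [20]. For a resolution $\delta$ in parameter space, however, the size bound of [19] on the unit cube is $(1+1/\delta)^n$, and it is attained by constant objectives.

The aim of this paper is to show that this exponential growth disappears under random perturbation. We add a random linear function to each of the $k$ objectives of an arbitrary continuous MOP on a compact subset of $[0,1]^n$. If the coefficients are independent, bounded, and have densities at most $\phi$, then the size of $P_{Q,\epsilon}$ at resolution $\delta$ in the maximum norm is governed by
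$$s:=\frac{\sqrt{kn\phi\|\epsilon\|_\infty}}{\delta}\tag{1}$$
in place of $n$. For fixed $k$, a polynomial times $e^{O(s)}$ points suffice (Theorem 3.6), and $e^{\Omega(\min\{s,n\})}$ points can be necessary (Proposition 4.1). No convexity, differentiability or Lipschitz condition is needed for the upper bound, and the variables may be continuous, discrete or mixed. A bound of the same form holds for the limit archives of a simple archiver. If the candidates are generated independently of the perturbation, as in random search, it even holds for the total number of points accepted during an infinite run (Theorem 3.8).

The perturbation model is that of smoothed analysis. Beier and Vöcking ([2]), Röglin and Teng ([16]), Moitra and O'Donnell ([13]) and Brunsch and Röglin ([4]) proved polynomial bounds on the expected number of Pareto points. The bound of [4] for binary problems is $O((n^2\phi)^{k-1})$ for quasiconcave densities. These results concern integer domains, linear or linearized perturbed objectives, and $\epsilon=0$. Counts of order $\exp(O(\sqrt{n\epsilon}))$ are known for the nearly optimal points of random linear functions on the full cube $\{0,1\}^n$ ([3], see also [6]). They rely on the product structure of the cube, which is not available here.

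The proof has two parts. First, a large separated set must shatter many coordinate patterns. Here we build on Pajor ([15]), Alon et al. ([1]), and in particular on the splitting argument of Rudelson and Vershynin ([17]). Their count uses one scale and applies to a norm which differs from the maximum norm by a factor of order $\log\log n$. We avoid this loss by a weighted count over all scales. Second, nearly optimal points are unlikely to shatter a pattern. This may be seen as a higher order version of the isolation lemma ([14]).

Section 2 fixes the notation and the model. Section 3 contains the size bound and the archiver. Section 4 treats three examples: the lower bound, an algorithm for separable problems, and local search. Section 5 concludes.

## 2 Background

We consider problems
$$\min_{x\in Q}F(x),\qquad F=(f_1,\dots,f_k):Q\to\mathbb R^k,\tag{MOP}$$
where $Q\subset[0,1]^n$ is compact and nonempty and $F$ is continuous. The relations $\le_p$ and $<_p$ are meant componentwise. Unless indicated otherwise, $\|\cdot\|$ is the maximum norm. A scalar $t$ in place of a vector stands for $(t,\dots,t)$.

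**Definition 2.1** ([18]) Let $\epsilon\in[0,\infty)^k$. A point $y$ *$-\epsilon$-dominates* $x$, written $y\prec_{-\epsilon}x$, if $F(y)+\epsilon\le_pF(x)$ and $F(y)+\epsilon\ne F(x)$. The *ε-efficient set* is
$$P_{Q,\epsilon}:=\{x\in Q:\text{no }y\in Q\text{ satisfies }y\prec_{-\epsilon}x\}.$$

These sets increase with $\epsilon$, and $P_{Q,0}$ is the Pareto set. We write $\bar\epsilon:=\|\epsilon\|$.

**Definition 2.2** For $A,B\subset\mathbb R^n$ let $\mathrm{dist}(B,A):=\sup_{u\in B}\inf_{v\in A}\|u-v\|$ and $d_H(A,B):=\max\{\mathrm{dist}(A,B),\mathrm{dist}(B,A)\}$. A set is *$\delta$-separated* if any two distinct points of it have distance at least $\delta$.

**Definition 2.3** An MOP is *$\phi$-perturbed* if $F(x)=F_0(x)+Cx$, where

(a) $F_0:Q\to[-R,R]^k$ is a fixed continuous map, with $R\ge n$;

(b) the entries $c_{ji}$ of the $k\times n$ matrix $C$ are independent, take values in $[-1,1]$, and have densities bounded by $\phi$.

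Necessarily $\phi\ge1/2$. For instance, each $c_{ji}$ may be uniform on an interval of length $1/\phi$. The columns of $C$ are denoted by $c_i$.

We will use the isodiametric inequality for normed spaces. It follows by applying the Brunn–Minkowski inequality to $\overline D-\overline D$.

**Theorem 2.4** A measurable set $D\subset\mathbb R^m$ of diameter at most $\tau$ in some norm has at most the volume of a ball of radius $\tau/2$ in that norm.

As in [18], a stochastic search algorithm consists of a generator and an archiver.

**Algorithm 1** (stochastic search)

1. $A_{-1}:=\emptyset$.
2. For $l=0,1,2,\dots$, generate a finite set $P_l\subset Q$ of candidates and put $A_l:=\mathit{ArchiveUpdate}(P_l,A_{l-1})$.

The condition on the generator in [18] is
$$\mathbb P\big(\exists\, l\ \exists\, y\in P_l:\ \|y-x\|<r\big)=1\qquad\text{for all }x\in Q,\ r>0,\tag{2}$$
and the archiver studied there is
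$$\mathit{ArchiveUpdate}P_{Q,\epsilon}(P,A):=\{x\in P\cup A:\text{no }y\in P\cup A\text{ satisfies }y\prec_{-\epsilon}x\}.\tag{3}$$

## 3 The Archiving Strategy

We first bound the size of the set of interest and then turn to the archiver. The starting point is combinatorial.

**Definition 3.1** Fix $\rho>0$.

(a) A *gap of level* $r\in\{0,1,\dots\}$ is an open interval $J$ between two consecutive multiples of $2^{-r}\rho$. Its length is denoted by $|J|$, and its *weight* is $\omega(J):=8^{-r}$.

(b) A *pattern* is a family $\pi=(J_i)_{i\in I}$ of gaps, where $I\subset\{1,\dots,n\}$. Its weight is $\omega(\pi):=\prod_{i\in I}\omega(J_i)$.

(c) A set $A\subset[0,1]^n$ *shatters* $\pi$ if for every $I'\subset I$ there is a *witness* $x\in A$ with $x_i\ge\sup J_i$ for $i\in I'$ and $x_i\le\inf J_i$ for $i\in I\setminus I'$.

(d) $w(A)$ is the total weight of the patterns shattered by $A$.

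The function $w$ is monotone under inclusion. Every nonempty set shatters the empty pattern, which has weight one. Only gaps inside $[0,1]$ occur in shattered patterns, and there are at most $2^r/\rho$ of these on level $r$. Hence
$$\sum_{J\subset[0,1]}\frac{\omega(J)}{|J|}\le\sum_{r\ge0}8^{-r}\Big(\frac{2^r}{\rho}\Big)^2=\frac2{\rho^2}.\tag{4}$$

**Lemma 3.2** For every $\theta\in(0,1)$ there is a number $M=M(\theta)$ such that every $M\rho$-separated set $A\subset[0,1]^n$ satisfies
$$|A|^\theta\le w(A).$$
If $A\subset\{0,1\}^n$ and $\rho=1$, this holds with $\theta=M=1$.

*Proof:* Choose an integer $L\ge1$ with $\theta^{-L}\ge3/(1-\theta)^2$, and put $M:=2L+3$. We use induction on $|A|$, the case $|A|\le1$ being clear.

Let $|A|\ge2$, and choose a coordinate $i$ in which two points of $A$ differ by at least $M\rho$. For a gap $J=(\alpha,\beta)$ put
$$A_-:=\{x\in A:x_i\le\alpha\},\qquad A_+:=\{x\in A:x_i\ge\beta\},\qquad p_\pm:=|A_\pm|/|A|.$$
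A pattern shattered by both $A_-$ and $A_+$ cannot involve the coordinate $i$, since its $i$-th gap would lie on both sides of $J$. Extending it by $J_i:=J$ gives a pattern which is shattered by $A$, but by neither $A_-$ nor $A_+$. The extension is injective and multiplies the weight by $\omega(J)\le1$. Therefore
$$w(A)\ge\max\{w(A_-)+\omega(J)w(A_+),\ \omega(J)w(A_-)+w(A_+)\}.$$
By the induction hypothesis it suffices to find a gap with
$$p_-,p_+>0\quad\text{and}\quad\max\{p_-^\theta+\omega(J)p_+^\theta,\ \omega(J)p_-^\theta+p_+^\theta\}\ge1.\tag{5}$$
In the binary case $J=(0,1)$ is such a gap.

In the general case, suppose that no gap satisfies (5). Let $H(\beta)$ be the fraction of points of $A$ with $x_i\ge\beta$. Let $\alpha_0$ be the least multiple of $\rho$ such that at least half of the points have $x_i\le\alpha_0$. For every gap $J=(\alpha,\beta)$ with $\alpha\ge\alpha_0$, the failure of (5) gives
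$$\omega(J)H(\beta)^\theta\le1-p_-^\theta\le1-p_-\le\min\{1/2,H(\alpha)\}.\tag{6}$$
Applying (6) to $L$ consecutive gaps of level zero yields $H(\alpha_0+L\rho)\le2^{-\theta^{-L}}$. Now put
$$\beta_r:=\alpha_0+(L+1-2^{-r})\rho,\qquad y_r:=\frac3{(1-\theta)^2}+\frac{3r}{1-\theta}.$$
Then $H(\beta_0)\le2^{-y_0}$. For $r\ge1$ the interval $(\beta_{r-1},\beta_r)$ is a gap of level $r$, so (6) gives $H(\beta_r)^\theta\le8^rH(\beta_{r-1})$. Since $y_{r-1}-3r=\theta y_r$, we obtain $H(\beta_r)\le2^{-y_r}$ for all $r$. Letting $r\to\infty$ shows that all points of $A$ have $x_i<\alpha_0+(L+1)\rho$.

At least half of the points have $x_i\ge\alpha_0-\rho$. The mirrored argument therefore shows that all points have $x_i>\alpha_0-(L+2)\rho$. So any two $i$-th coordinates differ by less than $M\rho$, contrary to the choice of $i$. ∎

We will apply this lemma to two kinds of sets. The first contains $P_{Q,\epsilon}$, and the second describes the history of an archive.

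**Definition 3.3** Let $\sigma\ge0$.

(a) $W_\sigma$ is the set of $x\in Q$ for which no $y\in Q$ satisfies $F(y)+\sigma<_pF(x)$. These are the $-\sigma$ weak Pareto points of [18].

(b) A term $x^l$ of a sequence $x^1,x^2,\dots$ in $Q$ is a *$\sigma$-record* if no $l'\le l$ satisfies $F(x^{l'})+\sigma<_pF(x^l)$.

Clearly $P_{Q,\epsilon}\subset W_{\bar\epsilon}$. The factor $1/m!$ in the next lemma is the source of the square root in (1).

**Lemma 3.4** Let a $\phi$-perturbed MOP be given. Let $\sigma\ge0$, $0<\eta\le2$ and $\tau:=\sigma+2\eta$. Consider either of the following cases:

(a) $X=W_\sigma$, and $V:=k(8R)^{k-1}\tau$;

(b) $X$ is the set of $\sigma$-records of a fixed sequence, and $V:=(8R)^k$.

For $b\in\mathbb R^k$ put $X_b:=\{x\in X:\|F(x)-b\|\le\eta\}$. Then every pattern $\pi=(J_i)_{i\in I}$ with $m:=|I|$ gaps inside $[0,1]$ satisfies
$$\mathbb E\,\mathrm{vol}\{b:X_b\text{ shatters }\pi\}\le\frac V{m!}\prod_{i\in I}\frac{2k\phi\tau}{|J_i|}.\tag{7}$$

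*Proof:* The set of pairs $(C,b)$ for which $X_b$ shatters $\pi$ is measurable. In case (a) it is closed, by compactness of $Q$. In case (b) there are only countably many choices of witnesses.

Fix the columns $c_i$ with $i\notin I$. Let $a_i$ be the midpoint of $J_i$, and replace $F$ by
$$G(x):=F_0(x)+\sum_{i\notin I}c_ix_i+\sum_{i\in I}c_i(x_i-a_i).$$
The difference $F-G$ does not depend on $x$. So neither $X$ nor the volume in (7) changes. Since $\|G\|\le R+n$, only points $b\in[-4R,4R]^k$ contribute.

For $i\in I$ write $c_{ji}=q_{ji}(u_{ji})$, where $q_{ji}$ is the quantile function of $c_{ji}$ and the vectors $u_i=(u_{1i},\dots,u_{ki})$ are independent and uniform on $(0,1)^k$. The density bound implies
$$q_{ji}(u)-q_{ji}(u')\ge(u-u')/\phi\qquad\text{for }u\ge u'.\tag{8}$$
Decompose $u_i=v_i+t_i$ with the scalar $t_i:=\min_ju_{ji}$. Then $v_i$ lies on one of the $k$ lower facets of the unit cube. These have total measure $k$, and $du_i=dv_i\,dt_i$. Fix the $v_i$, so that $G=G_t$ depends only on $t=(t_i)_{i\in I}$. Define a norm on $\mathbb R^I$ by
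$$|t|_*:=\sum_{i\in I}\frac{|J_i|}{2\phi}|t_i|.$$

Call $(b,t)$ *good* if $X_b$ shatters $\pi$ for the objective $G_t$. Let $(b,t)$ and $(b+h,t')$ be good, where $h$ is a scalar. Take the witness $x$ of $(b,t)$ for $I'=\{i:t_i>t_i'\}$. Then $x_i-a_i\ge|J_i|/2$ on $I'$ and $x_i-a_i\le-|J_i|/2$ on $I\setminus I'$. By (8),
$$G_{t'}(x)\le_pG_t(x)-|t-t'|_*\le_pb+\eta-|t-t'|_*.$$
Every witness $x'$ of $(b+h,t')$ satisfies $b+h-\eta\le_pG_{t'}(x')$. Hence, if $G_{t'}(x)+\sigma<_pG_{t'}(x')$ fails for one such $x'$, then
$$|t-t'|_*+h\le\tau.\tag{9}$$

In case (a) this strict inequality always fails, because $x'\in W_\sigma$ for the objective $G_{t'}$. Exchanging the two pairs, we get $|t-t'|_*+|h|\le\tau$. Thus, if $b$ is restricted to a line of direction $(1,\dots,1)$, the good pairs form a subset of $\mathbb R^{m+1}$ of diameter at most $\tau$ in a weighted $\ell_1$ norm. By Theorem 2.4 its volume is at most
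$$\frac{\tau}{(m+1)!}\prod_{i\in I}\frac{2\phi\tau}{|J_i|}.$$
The relevant lines are parametrized by the lower facets of $[-4R,4R]^k$, which have total measure $k(8R)^{k-1}$. Integrating over these lines and over the $v_i$ gives (7).

In case (b) fix $b$, and let $(b,t)$ and $(b,t')$ be good. Choose a full set of witnesses for each. We may assume that the witness $x'$ with the largest index in the sequence belongs to $(b,t')$. It is a $\sigma$-record for $G_{t'}$, and $x$ occurs no later than $x'$. So (9) holds with $h=0$. By Theorem 2.4 the good $t$ have volume at most $\frac1{m!}\prod_{i\in I}(2\phi\tau/|J_i|)$. Integrating over $b$ and the $v_i$ gives (7). ∎

For $\eta>0$ let $\hat F(x):=\eta\lfloor F(x)/\eta\rfloor$, rounded componentwise. We call a set *$(\delta,\eta)$-sparse* if any two distinct points of it with the same value of $\hat F$ have distance at least $\delta$. Every $\delta$-separated set is $(\delta,\eta)$-sparse.

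**Lemma 3.5** In the setting of Lemma 3.4, let $0<\delta\le1$ and $0<\theta<1$. There is a random variable $Y$ such that $|A|^\theta\le Y$ for all $(\delta,\eta)$-sparse sets $A\subset X$, and
$$\mathbb E\,Y\le V\eta^{-k}\exp\big(4M\sqrt{kn\phi\tau}/\delta\big).$$
If $Q\subset\{0,1\}^n$, this also holds with $\theta=\delta=M=1$.

*Proof:* Put $\rho:=\delta/M$ and $Y:=\eta^{-k}\int w(X_b)\,db$. For $z\in\eta\mathbb Z^k$, the set $A_z:=\{x\in A:\hat F(x)=z\}$ is $\delta$-separated. It is contained in $X_b$ for all $b\in z+[0,\eta)^k$. By Lemma 3.2,
$$|A|^\theta\le\sum_z|A_z|^\theta\le Y.$$
Let $\zeta:=4kn\phi\tau/\rho^2$. Summing (7) over all patterns with their weights and using (4), we obtain
$$\mathbb E\int w(X_b)\,db\le V\sum_{m=0}^n\binom nm\frac{(\zeta/n)^m}{m!}\le V\sum_{m\ge0}\frac{\zeta^m}{(m!)^2}\le Ve^{2\sqrt\zeta}.\qquad∎$$

We can now state the main result. From here on, $s$ is given by (1), and
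$$\eta_0:=\frac{\delta^2}{kn\phi},\qquad K_\theta:=12M(\theta)+3.$$
Note that $\bar\epsilon=s^2\eta_0$ and $k\eta_0\le2$.

**Theorem 3.6** Let a $\phi$-perturbed MOP be given, and let $\epsilon\in[0,\infty)^k$, $0<\delta\le1$ and $0<\theta<1$. The largest cardinality $N$ of a $\delta$-separated subset of $W_{\bar\epsilon}\supset P_{Q,\epsilon}$ satisfies
$$\mathbb E\,N^\theta\le U:=k\Big(\frac{8kRn\phi}{\delta^2}\Big)^{k-1}e^{K_\theta(1+s)}.\tag{10}$$
In particular, for $0<p<1$, with probability at least $1-p$ there is a set $A\subset P_{Q,\epsilon}$ with
$$d_H(A,P_{Q,\epsilon})\le\delta\qquad\text{and}\qquad|A|\le(U/p)^{1/\theta}.$$
If $Q\subset\{0,1\}^n$, then (10) holds with $\theta=\delta=1$, and so bounds $\mathbb E|P_{Q,\epsilon}|$.

*Proof:* By compactness, $N$ is an upper semicontinuous function of $C$, and hence measurable. Apply Lemma 3.5 in case (a) with $\sigma=\bar\epsilon$ and $\eta=\eta_0$. Put $y:=\sqrt{s^2+2}$, so that $\tau=y^2\eta_0$. We get
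$$\mathbb E\,N^\theta\le k(8R/\eta_0)^{k-1}y^2e^{4My}.$$
Since $y^2\le e^y$ and $y\le3(1+s)$, this proves (10). For the second claim, take a maximal $\delta$-separated subset of $P_{Q,\epsilon}$ and use Markov's inequality. ∎

Next we construct such a representation online. The archiver combines the cells in objective space of [10] with the distance test in parameter space of [19]. We say that $y$ *excludes* $x$ if $\hat F(y)+\epsilon+2\eta\le_p\hat F(x)$. By the definition of $\hat F$,
$$F(y)+\epsilon+3\eta\le_pF(x)\ \Longrightarrow\ y\text{ excludes }x\ \Longrightarrow\ F(y)+\epsilon+\eta<_pF(x).\tag{11}$$

**Algorithm 2** ($\mathit{ArchiveUpdate}(P,A)$ with parameters $\epsilon,\delta,\eta$)

For each $x\in P$ in turn:

1. Reject $x$ if some $a\in A$ excludes it.
2. Reject $x$ if some $a\in A$ has $\hat F(a)=\hat F(x)$ and $\|a-x\|<\delta$.
3. Otherwise accept $x$: delete from $A$ all points which $x$ excludes, and add $x$ to $A$.

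**Lemma 3.7** Let $A$ be the archive after Algorithm 2 has processed a set $S$ of candidates, starting from the empty archive.

(a) No element of $S$ excludes an element of $A$.

(b) If no element of $S$ excludes $x\in S$, then some $a\in A$ has $\hat F(a)=\hat F(x)$ and $\|a-x\|<\delta$.

(c) The set of all points accepted so far is $(\delta,\eta)$-sparse.

*Proof:* By induction, for every $y\in S$ there is an $a\in A$ with $\hat F(a)\le_p\hat F(y)$. So every point excluded by an element of $S$ is excluded by an element of $A$. By construction no element of $A$ excludes another one, which proves (a).

In (b), a point $a$ as required was in the archive right after $x$ was processed. Exclusion depends only on $\hat F$, so $a$ has not been deleted.

For (c), let $x$ be accepted later than $a$, with $\hat F(a)=\hat F(x)$. If $a$ had already been deleted, an earlier candidate would exclude $x$, and $x$ would have been rejected in step 1. So $a$ was still present, and step 2 gives $\|a-x\|\ge\delta$. ∎

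**Theorem 3.8** Let a $\phi$-perturbed MOP be given, and let $0<\delta\le1$, $0<\eta\le\eta_0$ and $0<\theta,p<1$. Run Algorithm 1 with a generator satisfying (2) and with Algorithm 2 as the archiver. Put
$$B:=\big(p^{-1}(8R/\eta)^ke^{K_\theta(1+s)}\big)^{1/\theta}.$$

(a) With probability one there is an $l_0$ such that for all $l\ge l_0$
$$\mathrm{dist}(P_{Q,\epsilon},A_l)\le2\delta\qquad\text{and}\qquad A_l\subset P_{Q,\epsilon+4\eta}.$$

(b) With probability at least $1-p$ we have $|A_l|\le B$ for all $l\ge l_0$.

(c) If the sequence of candidates is independent of $C$, then with probability at least $1-p$ at most $B$ points are accepted during the entire run.

*Proof:* (a) By (2), compactness and uniform continuity, almost surely the following holds from some iteration $l_0$ on. For every $x\in Q$, a candidate $\tilde x$ has been processed with $\|\tilde x-x\|\le\delta$ and $\|F(\tilde x)-F(x)\|\le\eta$.

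If $x\in P_{Q,\epsilon}$, then no point excludes $\tilde x$, by (11). Lemma 3.7(b) gives an archive element within $2\delta$ of $x$. If some $y\in Q$ satisfied $y\prec_{-(\epsilon+4\eta)}a$ for an $a\in A_l$, then $\tilde y$ would exclude $a$, again by (11). This contradicts Lemma 3.7(a).

(b) For $l\ge l_0$, the archive is a $(\delta,\eta)$-sparse subset of $W_{\bar\epsilon+4\eta}$. In case (a) of Lemma 3.5 we then have $\tau\le y^2\eta_0$ with $y:=\sqrt{s^2+6}\le3(1+s)$. As $k\eta_0\le8R$,
$$\mathbb E\,Y\le(8R/\eta)^ky^2e^{4My}\le pB^\theta.$$
The claim follows from Markov's inequality.

(c) Condition on the sequence of candidates. By (11) and Lemma 3.7(a), every accepted point is an $(\bar\epsilon+3\eta)$-record of this sequence. The accepted points form a $(\delta,\eta)$-sparse set by Lemma 3.7(c). Case (b) of Lemma 3.5 again gives $\mathbb E\,Y\le pB^\theta$. ∎

The set $P_{Q,\epsilon}$ can jump as $\epsilon$ grows, so part (a) does not by itself bound the Hausdorff distance. Theorem 3.6 shows that there are few large jumps. This gives a two-sided guarantee for most tolerances, without the assumptions (A1)–(A3) of [18] and [19].

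**Corollary 3.9** In the setting of Theorem 3.8, let $N_p$ be the bound $(U/p)^{1/\theta}$ of Theorem 3.6 for the tolerance $\epsilon+2\eta_0$, and choose $\eta:=p\eta_0/(8N_p)$. With probability at least $1-p$ over $C$, the following holds for all $t\in[0,\eta_0]$ outside a set of measure at most $p\eta_0$. A run with tolerance $\epsilon+t$, whose generator satisfies (2) for this $C$, almost surely has
$$d_H(A_l,P_{Q,\epsilon+t})\le2\delta\qquad\text{for all large }l.$$
For fixed $k$ and $\theta$, the size bound of Theorem 3.8 is still $\mathrm{poly}(n,R,\phi,1/\delta,1/p)\,e^{O(s)}$.

*Proof:* With probability at least $1-p$, all $\delta$-separated subsets of $P_{Q,\epsilon+2\eta_0}$ have at most $N_p$ elements. Call $t\in[0,\eta_0]$ *bad* if some $x(t)\in P_{Q,\epsilon+t+4\eta}$ has distance greater than $\delta$ from $P_{Q,\epsilon+t}$.

If $t'$ and $t$ are bad and $t'+4\eta\le t$, then $x(t')\in P_{Q,\epsilon+t}$, so $\|x(t)-x(t')\|>\delta$. All these points lie in $P_{Q,\epsilon+2\eta_0}$. A maximal $4\eta$-separated set of bad values therefore has at most $N_p$ elements. So the bad values are covered by intervals of total length at most $8\eta N_p=p\eta_0$. For the other $t$, apply Theorem 3.8(a). The last claim follows by inserting $\eta$ into $B$. ∎

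**Remark 3.10** (a) The results describe the ε-efficient set of $F$, and not that of $F_0$. In contrast to [4], all objectives must be perturbed: if $f_j$ is constant and $\epsilon_j>0$, then $P_{Q,\epsilon}=Q$.

(b) Let $k$ and $\delta$ be fixed, and let $R$ and $\phi$ be polynomial in $n$. The bound (10) is subexponential in $n$ whenever $\phi\bar\epsilon=o(n)$. It is polynomial whenever $\phi\bar\epsilon=O(\log^2n/n)$.

(c) The maximum norm, which is also used in [19], cannot be replaced by the Euclidean norm. Take $Q=[0,1]^n$ and $f_1(x)=\frac2\phi\|x-\frac12\|_2^2+\sum_ic_{1i}x_i$, with $\phi\ge1$ and $c_{1i}\in[0,1/\phi]$. For $\epsilon_1>0$, the set $P_{Q,\epsilon}$ contains an open Euclidean ball of radius $\min\{1/4,\sqrt{\phi\epsilon_1/2}\}$. Covering it takes at least $2^n$ balls of half that radius.

## 4 Examples

The first example shows that the exponent in Theorem 3.6 cannot be improved. The other two turn the size bound into a bound on running time. Throughout this section $k$ is fixed.

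### 4.1 Example 1

**Proposition 4.1** Let $\phi\ge1$, $0<\delta\le1$ and $\bar\epsilon>0$. There is a $\phi$-perturbed MOP on $[0,1]^n$ with convex objectives and $R=n$ such that, with probability at least $1/2$, the set $P_{Q,\epsilon}$ contains a $\delta$-separated set of $2^L$ points, where
$$L=\min\Big\{n,\Big\lfloor\frac{\sqrt{n\phi\bar\epsilon}}{2\delta}\Big\rfloor\Big\}.$$

*Proof:* We may assume $\epsilon_1=\bar\epsilon$. Put $m:=\lfloor1/\delta\rfloor\ge1/(2\delta)$. Let $v$ be the convex piecewise linear function with $v(0)=0$ and slope $-(m-r+\frac12)/(m\phi)$ on $[\frac{r-1}m,\frac rm]$, for $r=1,\dots,m$. Let every component of $F_0$ be $\sum_iv(x_i)$, and let the $c_{ji}$ be uniform on $[0,1/\phi]$.

The slopes of $v(x_i)+c_{1i}x_i$ increase in steps of $1/(m\phi)$. The slope closest to zero is uniformly distributed between $\pm1/(2m\phi)$. One endpoint of the corresponding piece is a minimizer. The other is worse by an amount $e_i$, and the $e_i$ are independent and uniform on $[0,1/(2m^2\phi)]$. The sum of the $L$ smallest $e_i$ has expectation
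$$\frac1{2m^2\phi}\cdot\frac{L(L+1)}{2(n+1)}\le\frac{L^2}{2m^2\phi n}\le\frac{\bar\epsilon}2.$$
So this sum is less than $\bar\epsilon$ with probability at least $1/2$.

In that event, choose either endpoint in each of these $L$ coordinates, and the minimizer in all others. This gives $2^L$ points which are $\delta$-separated and satisfy $f_1(x)<\min f_1+\epsilon_1$. All of them belong to $P_{Q,\epsilon}$. ∎

### 4.2 Example 2

We call a $\phi$-perturbed MOP *separable with parameter $\Lambda$* if
$$Q=Q_1\times\dots\times Q_n,\qquad F_0(x)=\sum_ig_i(x_i),\qquad\sum_i\max\|g_i\|\le R,$$
and for each $i$ either $|Q_i|\le\Lambda$, or $Q_i=[0,1]$ and $g_i$ is $\Lambda$-Lipschitz. The $g_i$ need not be convex. The production model in [18] has this additive form once its failure rate $f_2$ is replaced by $-\log(1-f_2)$.

**Theorem 4.2** Let a $\phi$-perturbed MOP be separable with parameter $\Lambda$, and let $0<\delta\le1$ and $0<\beta\le\eta_0$. There is a deterministic algorithm which computes a finite set $A$ with
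$$\mathrm{dist}(P_{Q,\epsilon},A)\le\delta\qquad\text{and}\qquad A\subset P_{Q,\epsilon+\beta}.$$
With probability at least $1-p$ it uses $\mathrm{poly}(n,R,\Lambda,1/\beta,1/p)\,e^{O(s)}$ arithmetic operations and evaluations of the $g_i$.

*Proof:* Put $\eta:=\beta/(9n)$. Split the variables recursively into two halves, as evenly as possible. A node of depth $r$ in the resulting tree defines a subproblem with at most $\lceil n2^{-r}\rceil\le3n2^{-r}$ variables. We denote its objective by $F$ as well.

At each node of depth $r$, run Algorithm 2 with the parameters $\epsilon+3n\eta$, $\delta_r:=2^{-r/2}\delta/5$ and $\eta$. At a leaf, the candidates are the elements of $Q_i$ if this set is finite, and otherwise a grid of mesh at most $\min\{\delta/4,\eta/(\Lambda+1)\}$. At an inner node, the candidates are all pairs of elements from the archives of its two children. The output is the archive of the root.

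Consider a node of depth $r$ with $m$ variables, and an ε-efficient point $x$ of its subproblem. We claim that its archive contains a point $a$ with
$$\|F(a)-F(x)\|\le(3m-1)\eta,\qquad\|a-x\|\le\frac\delta4+\sum_{r'\ge r}\delta_{r'}<\delta.$$
Restrictions of ε-efficient points to the children are ε-efficient. So there is a candidate $\tilde x$ with
$$\|F(\tilde x)-F(x)\|\le(3m-2)\eta,\qquad\|\tilde x-x\|\le\frac\delta4+\sum_{r'>r}\delta_{r'}.$$
This holds by construction at a leaf, and by induction at an inner node. By (11), applied with the tolerance $\epsilon+3n\eta$, no point excludes $\tilde x$. The claim now follows from Lemma 3.7(b).

Next, suppose that $F(y)+\epsilon+\beta\le_pF(a)$ for an archive element $a$ and a point $y$ of the same subproblem. By compactness we may take $y$ Pareto optimal. Then the candidate $\tilde y$ excludes $a$ by (11), contrary to Lemma 3.7(a). So every archive consists of $(\epsilon+\beta)$-efficient points of its subproblem. This proves correctness.

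Each archive is also $(\delta_r,\eta)$-sparse. Apply Lemma 3.5, case (a), with $\theta=1/2$ and $\sigma=\bar\epsilon+\beta$. Then $\tau\le(s^2+2)\eta_0$, and the exponent is at most
$$4M\sqrt{3kn2^{-r}\phi\tau}\,/\delta_r=O(1+s)$$
at every depth. By Markov's inequality and a union bound over fewer than $2n$ nodes, all archives have size $\mathrm{poly}(n,R,1/\beta,1/p)\,e^{O(s)}$ with probability at least $1-p$. The work at a node is polynomial in $n$ and in its number of candidates. ∎

### 4.3 Example 3

It is suggested in [18] that connectedness may let local search find all approximate solutions from a single one, and that storing dominated points can help even if only the Pareto set is wanted. In discrete problems the Pareto set itself need not be connected ([8]). We show that, on unconstrained Gaussian 0-1 problems, a tolerance of order $\log^2n/n$ joins all Pareto points while keeping $P_{Q,\epsilon}$ polynomially small.

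Let $k\ge2$, $Q=\{0,1\}^n$ and $F(x)=Cx$, where the entries of $C$ are independent and standard normal. Two points are *neighbors* if they differ in one bit. Let $Z:=C[0,1]^n$, which is the convex hull of $F(Q)$. With probability $1-o(1)$,
$$|c_{ji}|\le2\sqrt{\log n}\qquad\text{for all }i,j.\tag{12}$$

The following lemma is a variant of the integrality gap bounds of [7] and [3]. Its subset sum step follows [12] and [5].

**Lemma 4.3** There is a constant $K=K(k)$ such that, with probability $1-o(1)$, every point of $\partial Z$ is within $\gamma:=K\log^2n/n$ of $F(Q)$.

*Proof:* In this proof, distances are Euclidean. Let $d:=k-1$ and $L:=\lceil K_1\log n\rceil$, where $K_1$ is a large constant. We first show the following for independent standard normal vectors $v_1,\dots,v_{2L}\in\mathbb R^d$.

(∗) With probability $1-O(n^{-3k})$, every $\xi$ with $\|\xi\|_2\le\log n$ is within $3/n$ of a subset sum of the $v_i$.

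Fix a finite $1/4$-net of the unit sphere. By Chernoff's bound, with the required probability each net point is within $1/4$ of at least $2\log n$ of the vectors $v_{L+1},\dots,v_{2L}$. If $\|\xi\|_2\ge1$, subtracting a vector within $1/2$ of $\xi/\|\xi\|_2$ reduces the norm by at least $1/2$. So these vectors move every $\xi$ into the open unit ball $D$.

Let $D_0$ be the ball of radius $1/n$ around the origin. For $j\le L$ put
$$D_j:=\big(D_{j-1}\cup(D_{j-1}+v_j)\big)\cap D,\qquad\mu_j:=\mathrm{vol}(D_j)/\mathrm{vol}(D).$$
Condition on $v_1,\dots,v_{j-1}$, and write $\mu=\mu_{j-1}$. The normal density is bounded below on $D-D$. So each point of $D\setminus D_{j-1}$ lies in $D_j$ with probability at least $\kappa\mu$, for a constant $\kappa=\kappa(d)\in(0,1)$.

The increment $\mu_j-\mu$ thus has mean at least $\kappa\mu(1-\mu)$. It is at most $\min\{\mu,1-\mu\}\le2\mu(1-\mu)$. Hence it is at least $\frac\kappa2\mu(1-\mu)$ with probability at least $\kappa/4$. In that event the ratio $\mu/(1-\mu)$ grows by a factor of at least $1+\kappa/2$.

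Since $\mu_0=n^{-d}$, Chernoff's bound gives $1-\mu_L<n^{-d}$ with the required probability. Then every ball of radius $1/n$ inside $D$ meets $D_L$. Every point of $D_L$ is within $1/n$ of a subset sum of $v_1,\dots,v_L$. This proves (∗).

Now fix a unit vector $\lambda\in\mathbb R^k$ and put $r_i:=\lambda\cdot c_i$. Define $x^\lambda\in Q$ by $x_i^\lambda=1$ if and only if $r_i<0$. Flipping bit $i$ of $x^\lambda$ adds $|r_i|\lambda+v_i$ to $F$. Here the $v_i$ are independent standard normal vectors in $\lambda^\perp$, independent of the $r_i$. By binomial tail bounds and (∗), the following hold with probability $1-O(n^{-3k})$:

(i) the $2L$ smallest $|r_i|$ are at most $10L/n$;

(ii) the corresponding $v_i$ have the property in (∗);

(iii) at most $3k$ indices have $|r_i|\le n^{-2}$.

So with probability $1-o(1)$ they hold, together with (12), for all $\lambda$ in an $n^{-3}$-net of the unit sphere of size $O(n^{3k-3})$.

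Let $y=C\alpha\in\partial Z$, with $\alpha\in[0,1]^n$. Then $y$ minimizes the scalar product with some unit vector over $Z$. Let $\lambda$ be the net point nearest to this vector. By (12), for large $n$ we have $\alpha_i=x_i^\lambda$ whenever $|r_i|>n^{-2}$. By (iii), $y-F(x^\lambda)$ has a component of length at most $3kn^{-2}$ along $\lambda$, and a component $\xi\in\lambda^\perp$ of length at most $\log n$. Flipping the bits supplied by (ii) for $\xi$ gives a point $x$ with
$$\|F(x)-y\|_2\le3/n+20L^2/n+3kn^{-2}.\qquad∎$$

Let $\Delta:=\{\lambda\in[0,1]^k:\sum_j\lambda_j=1\}$. We use a local generator which selects parents by random weights, as in [9]. It starts with one arbitrary point. In each iteration it draws a weight $\lambda$, which is $(1,0,\dots,0)$ with probability $1/2$ and otherwise uniform on $\Delta$. Among the archive elements that have not yet been a parent, it selects one minimizing $\lambda\cdot F$ and returns its $n$ neighbors. It stops if there is no such element.

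**Theorem 4.4** Consider the Gaussian problem above. Let $\epsilon\in[0,\infty)^k$, possibly depending on $n$, and put $\tau:=\bar\epsilon+2\gamma$. With probability $1-o(1)$ over $C$, the following hold.

(a) $P_{Q,\epsilon}$ is contained in a connected subset of $P_{Q,\tau}$.

(b) From every starting point, the local generator with the archiver (3) at tolerance $\tau$ stores all of $P_{Q,\epsilon}$ after an expected number of $n^{O(1)}e^{O(\sqrt{n\bar\epsilon})}$ evaluations.

In particular, for $\epsilon=0$ it finds the entire Pareto set with a polynomial expected number of evaluations.

*Proof:* Assume (12) and the conclusion of Lemma 4.3. For $t>0$ put
$$g_\lambda(x):=\lambda\cdot F(x)-\min_Q\lambda\cdot F,\qquad E_t:=\{x\in Q:g_\lambda(x)<t\text{ for some }\lambda\in\Delta\}.$$
Clearly $E_t\subset P_{Q,t}$.

(a) Each set $\{g_\lambda<\tau\}$ is nonempty and connected, since single flips lead to a fixed minimizer without increasing $g_\lambda$. A point of this set also belongs to the sets of all nearby weights. As $\Delta$ is connected, so is $E_\tau$.

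Let $x\in P_{Q,\epsilon}$. By the minimax theorem,
$$h:=\min_{\lambda\in\Delta}g_\lambda(x)=\max_{y\in Z}\min_j\big(f_j(x)-y_j\big).$$
The maximum is attained on $\partial Z$. So Lemma 4.3 gives an $x'\in Q$ with $F(x')+h-\gamma\le_pF(x)$. Hence $h\le\bar\epsilon+\gamma<\tau$, and $P_{Q,\epsilon}\subset E_\tau$.

(b) Suppose first that no point of $E_\tau$ has been generated. Every generated point with the smallest value of $f_1$ is in the archive. It has a neighbor for which $f_1-\min f_1$ is at most $1-1/n$ times as large, so it has not been a parent. Each draw of $(1,0,\dots,0)$ therefore achieves such a reduction. The initial difference is at most $n^2$, so $E_\tau$ is reached after $O(n\log n)$ expected iterations.

Points of $E_\tau$ are never discarded. By connectedness, until all of them have been parents, the archive contains an $x\in E_\tau$ which has not been one. Choose $\lambda'$ with $g_{\lambda'}(x)<\tau$. With probability at least $\frac12(2n^3)^{-(k-1)}$, the next weight satisfies $\|\lambda-\lambda'\|_1\le n^{-3}$. Then $g_\lambda(x)<\tau+1/n$, so the selected parent lies in $E_{\tau+1/n}$. No point is a parent twice. Hence the expected number of further iterations is at most
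$$2(2n^3)^{k-1}\,|P_{Q,\tau+1/n}|.$$

Conditioned on (12), the entries of $C$ remain independent. The problem $F/(2\sqrt{\log n})$ is then $\phi$-perturbed with $R=n$ and $\phi=2\sqrt{\log n}$, and tolerances are divided by the same factor. By Theorem 3.6 and Markov's inequality, with probability $1-o(1)$,
$$|P_{Q,\tau+1/n}|\le n^{O(1)}e^{O(\sqrt{n\tau+1})}=n^{O(1)}e^{O(\sqrt{n\bar\epsilon})},$$
because $\sqrt{n\gamma}=O(\log n)$. ∎

## 5 Conclusion and Future Work

For a $\phi$-perturbed MOP with a fixed number of objectives, we have shown that $P_{Q,\epsilon}$ can be represented within $\delta$ in the maximum norm by a polynomial times $\exp(O(\sqrt{n\phi\bar\epsilon}/\delta))$ points, with high probability. The exponent is optimal up to a constant factor as long as it is at most $n$. A simple archiver obeys a bound of this form, and for two classes of problems so does the running time.

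We do not know whether (10) holds with $\theta=1$ on continuous domains. It would also be interesting to extend Theorem 4.2 to convex problems which are not separable, and Theorem 4.4 to constrained problems such as spanning trees.
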